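# A Short Proof of the Asymptotics for Nonlinear Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guasoni and Weber (2020) find the optimal long-run portfolio under small price impact of power $\alpha\in(0,1]$, for constant relative risk aversion, a risky asset following geometric Brownian motion, and a frictionless weight strictly between zero and one. We give a short, self-contained proof of their theorem and of the verification result on which it rests. After rescaling, the Hamilton-Jacobi-Bellman equation and its limit belong to one family of first-order equations, which admits one explicit barrier. A single compactness argument then yields both existence and convergence.

**Key words:** Price Impact, Shape Equation, Ergodic Control, Barriers.

**Mathematics Subject Classification (2010):** 91G10, 91G80, 34B40. **JEL Classification:** G11.

## 1. Introduction

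When execution prices worsen with the speed of trading, an investor must weigh the cost of rebalancing against the cost of holding the wrong portfolio. Guasoni and Weber (2020), henceforth GW, resolve this tradeoff for a long-term investor with power utility, one risky asset following geometric Brownian motion, and a frictionless target with neither leverage nor short sales. If impact is a small multiple $\lambda$ of a power $\alpha\in(0,1]$ of turnover, then policy, performance and portfolio dynamics are determined at the leading order by the *shape equation*

$$s'(z)=z^2-c-\alpha(\alpha+1)^{-\frac{\alpha+1}{\alpha}}\,|s(z)|^{\frac{\alpha+1}{\alpha}},\tag{1}$$

in which both the function $s$ and the constant $c$ are unknown.

This paper gives a simpler proof of that result, under the same assumptions. The original proof builds the solution of the Hamilton-Jacobi-Bellman (HJB) equation by matching two extremal solutions, and shows that it is monotone. It then bounds the performance loss from both sides, solves (1) by a separate construction, and identifies the limit through its extremality. We rescale first and treat (1) as the member $\varepsilon=0$ of a family of equations. The proof becomes simpler in three ways.

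First, the barrier $K(1+z^2)^{\alpha/(\alpha+1)}$ bounds the solutions of the whole family. The order $\lambda^{2/(\alpha+3)}$ of the loss, which is the longest argument in GW (Proposition 19), then reduces to one application of the mean value theorem. Neither monotonicity nor a preliminary lower bound is needed.

Second, we never integrate from a singular endpoint. We solve the equation on compact intervals with zero boundary values and let the intervals grow. The compactness lemma that justifies this step also gives the limit $\lambda\downarrow0$.

Third, one argument gives both the boundary values of the HJB equation and the growth of the shape function, and one integrating factor gives uniqueness for both.

From a mathematical viewpoint, the proof needs only scalar differential equations, the Arzelà–Ascoli theorem and textbook Itô calculus. It uses no result from GW or from the related literature.

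Section 2 discusses earlier work. Section 3 sets out the model and the verification theorem, Section 4 states the main result, and Section 5 explains the choice of barrier. The appendix contains the proofs.

## 2. Literature Review

The model, Theorems 2 and 3, and the change of scale are due to GW, whose Theorems 3 and 5 they are in the numbering of the accepted manuscript. Only the proof is new. The exponential martingale in our verification argument comes from GW, Guasoni and Weber (2017), and Guasoni and Robertson (2012). That admissible strategies avoid leverage and short sales is shown for linear impact in Guasoni and Weber (2017, Lemma A.2), and GW state the extension without repeating the proof. We prove it directly.

Later work on *nonlinear impact* takes the shape equation to other models. Cayé et al. (2020) use it for constant absolute risk aversion and general price dynamics. Bayraktar et al. (2021) study several assets and consumption by viscosity methods, and rely on existing results to solve their corrector equation. Gonon et al. (2021, Lemma 3.4) extend GW's existence and uniqueness proof for (1) to general convex costs, and select the solution by a sign condition, as we do. These papers do not treat the HJB equation studied here, and we know of no other proof of the full theorem.

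In *ergodic control*, (1) is a one-dimensional viscous Hamilton-Jacobi equation of the type solved by Ichihara (2012) and Barles and Meireles (2016). The latter also approximate by bounded domains, and our sign condition is a one-dimensional form of their localization of minima (Theorem 2.6). Those results concern nondegenerate equations, whereas the HJB equation degenerates at both endpoints. Tuning the ergodic constant to meet boundary values on a compact interval is familiar from Ata et al. (2005).

The tools from *differential equations* are classical. Our barrier is a fence in the sense of Hubbard and West (1991), and Lemma 8 is an elementary instance of the theory of asymptotically autonomous equations (Markus, 1956).

## 3. Model and Preliminaries

### 3.1. Market and Preferences

The safe rate is zero, and the risky asset has expected return $\mu$ and volatility $\sigma>0$. Relative risk aversion is $0<\gamma\neq1$. We assume throughout that

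$$\alpha\in(0,1],\qquad \bar Y:=\frac{\mu}{\gamma\sigma^2}\in(0,1),$$

and we abbreviate

$$p:=1+\frac1\alpha\ge2,\qquad \kappa:=\alpha(\alpha+1)^{-p},\qquad g(y):=y(1-y).$$

Let $W$ be a Brownian motion with its augmented filtration. Given the illiquidity $\lambda>0$ and the wealth turnover $u$, wealth $X$ and the risky weight $Y$ follow

$$\frac{dX_t}{X_t}=Y_t(\mu\,dt+\sigma\,dW_t)-\lambda|u_t|^{1+\alpha}dt,\qquad X_0>0,\tag{2}$$

$$dY_t=\big(g(Y_t)(\mu-\sigma^2Y_t)+u_t+\lambda Y_t|u_t|^{1+\alpha}\big)dt+\sigma g(Y_t)\,dW_t.\tag{3}$$

**Definition 1.** An initial weight $Y_0\in\mathbb R$ and an adapted process $u$ form an *admissible strategy* if $\int_0^T|u_t|^{1+\alpha}dt<\infty$ a.s. for every $T$, and (3) has a unique strong solution for all $t\ge0$.

The investor maximizes the equivalent safe rate

$$\mathrm{ESR}_\gamma(u):=\limsup_{T\to\infty}\frac1T\log E\big[X_T^{1-\gamma}\big]^{\frac1{1-\gamma}}.\tag{4}$$

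### 3.2. Verification Theorem

For $\Lambda>0$ and $q\in\mathbb R$,

$$\max_{u\in\mathbb R}\big(uq-\Lambda|u|^{1+\alpha}\big)=\kappa\Lambda^{-1/\alpha}|q|^p,\quad\text{attained at } u=\Big|\frac{q}{(\alpha+1)\Lambda}\Big|^{1/\alpha}\operatorname{sgn}q.\tag{5}$$

For $y\in[0,1]$ and $yq<1$, define

$$H(y,q):=\mu y-\frac{\gamma\sigma^2}{2}y^2+g(y)(\mu-\gamma\sigma^2y)q+\frac{\sigma^2}{2}(1-\gamma)g(y)^2q^2+\frac{\kappa\lambda^{-1/\alpha}|q|^p}{(1-yq)^{1/\alpha}}.$$

**Theorem 2.** *There is $\lambda^*>0$ such that, for each $\lambda\in(0,\lambda^*)$, exactly one pair $\hat\beta\in\mathbb R$, $q=q_\lambda\in C[0,1]\cap C^1(0,1)$ with $yq(y)<1$ satisfies*

$$H(y,q(y))+\frac{\sigma^2}{2}g(y)^2q'(y)=\hat\beta,\qquad 0<y<1,\tag{6}$$

$$H(0,q(0))=H(1,q(1))=\hat\beta,\qquad q(0)>0>q(1).\tag{7}$$

*Moreover $0<\hat\beta<\mu^2/(2\gamma\sigma^2)$, and $\mathrm{ESR}_\gamma(u)\le\hat\beta$ for every admissible strategy. For every $Y_0\in(0,1)$, the feedback policy*

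$$\hat u_\lambda(y):=\left|\frac{q(y)}{(\alpha+1)\lambda(1-yq(y))}\right|^{1/\alpha}\operatorname{sgn}q(y)\tag{8}$$

*is admissible and has equivalent safe rate $\hat\beta$.*

Equations (6)–(7) are (11)–(13) in GW. Their condition at $y=1$ has two roots, and (7) records that they select the negative one (Lemma 13). As in their Lemma 16, the optimal policy starts from a weight in $(0,1)$.

## 4. Main Result

Define

$$l_\alpha:=\Big[\Big(\frac{\sigma^2}{2}\Big)^3\gamma\,g(\bar Y)^4\Big]^{\frac{\alpha+1}{\alpha+3}},\qquad A_\alpha:=\Big(\frac{2l_\alpha}{\gamma\sigma^2}\Big)^{1/2},\qquad B_\alpha:=l_\alpha^{\frac{\alpha}{\alpha+1}}.\tag{9}$$

**Theorem 3.** *Let $\alpha\in(0,1]$. Exactly one pair $(c_\alpha,s_\alpha)\in\mathbb R\times C^1(\mathbb R)$ solves (1) with*

$$\lim_{z\to\pm\infty}\frac{s_\alpha(z)}{|z|^{\frac{2\alpha}{\alpha+1}}}=\mp(\alpha+1)\alpha^{-\frac{\alpha}{\alpha+1}},\tag{10}$$

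*and $c_\alpha>0$. In the model of Section 3, the following hold as $\lambda\downarrow0$.*

*(i) Locally uniformly in $z$,*
$$\lambda^{-\frac3{\alpha+3}}\,q_\lambda\big(\bar Y+\lambda^{\frac1{\alpha+3}}z\big)\to B_\alpha s_\alpha(z/A_\alpha).$$

*(ii) Locally uniformly in $z$,*
$$\lambda^{\frac1{\alpha+3}}\,\hat u_\lambda\big(\bar Y+\lambda^{\frac1{\alpha+3}}z\big)\to v_\alpha(z):=-\left|\frac{B_\alpha s_\alpha(z/A_\alpha)}{\alpha+1}\right|^{1/\alpha}\operatorname{sgn}z.$$

*(iii) The optimal performance is*
$$\mathrm{ESR}_\gamma(\hat u_\lambda)=\frac{\mu^2}{2\gamma\sigma^2}-c_\alpha l_\alpha\lambda^{\frac2{\alpha+3}}+o\big(\lambda^{\frac2{\alpha+3}}\big).$$

*(iv) If $Y$ is the optimal weight with $Y_0=\bar Y$, then $Z^\lambda_t:=\lambda^{-\frac1{\alpha+3}}(Y_{\lambda^{2/(\alpha+3)}t}-\bar Y)$ converges weakly in $C[0,\infty)$ to the solution of*

$$dZ^0_t=v_\alpha(Z^0_t)\,dt+\sigma\bar Y(1-\bar Y)\,dW_t,\qquad Z^0_0=0.\tag{11}$$

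Both theorems follow from one statement about a family of equations. Put $\varepsilon:=A_\alpha\lambda^{1/(\alpha+3)}$ and $k:=B_\alpha/A_\alpha^3$, and substitute

$$y=\bar Y+\varepsilon z,\qquad q(y)=k\varepsilon^3s(z),\qquad \hat\beta=\frac{\mu^2}{2\gamma\sigma^2}-\frac{\gamma\sigma^2}{2}\varepsilon^2c.\tag{12}$$

The definitions (9) give

$$k=\frac{\gamma}{g(\bar Y)^2},\qquad \lambda^{-1/\alpha}(k\varepsilon^3)^p=\frac{\gamma\sigma^2}{2}\varepsilon^2=l_\alpha\lambda^{\frac2{\alpha+3}}.$$

Hence (6), divided by $\gamma\sigma^2\varepsilon^2/2$, becomes

$$a_\varepsilon(z)\,s'(z)=F_\varepsilon(z,s(z))-c\qquad\text{on } I_\varepsilon:=(z_-,z_+),\tag{13}$$

where $z_-:=-\bar Y/\varepsilon$, $z_+:=(1-\bar Y)/\varepsilon$, $a_\varepsilon(z):=g(y)^2/g(\bar Y)^2$, and, for $k\varepsilon^3ys<1$,

$$F_\varepsilon(z,s):=z^2-\frac{\kappa|s|^p}{(1-k\varepsilon^3ys)^{1/\alpha}}+2k\varepsilon^2g(y)zs-(1-\gamma)k\varepsilon^4a_\varepsilon(z)s^2.\tag{14}$$

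Condition (7) says that $s$ extends continuously to $z_\pm$, with

$$F_\varepsilon(z_\pm,s(z_\pm))=c,\qquad s(z_-)>0>s(z_+).\tag{15}$$

For $\varepsilon=0$ we set $z_\pm=\pm\infty$. Then (13) is the shape equation (1), and (10) reads $s(z)/|z|^{2/p}\to\mp\kappa^{-1/p}$. The *boundary conditions* for (13) are (15) if $\varepsilon>0$, and (10) if $\varepsilon=0$.

**Proposition 4.** *There is $\varepsilon_0>0$ such that, for each $\varepsilon\in[0,\varepsilon_0]$, equation (13) with its boundary conditions has exactly one solution $(c^\varepsilon,s^\varepsilon)$. It satisfies $0<c^\varepsilon<z_-^2$ and $k\varepsilon^3|s^\varepsilon|\le1/2$. As $\varepsilon\downarrow0$, $c^\varepsilon\to c^0$ and $s^\varepsilon\to s^0$ locally uniformly. Finally, $zs^0(z)\le0$ for all $z$.*

## 5. Heuristics

This section motivates the argument, and no proof depends on it.

Far from the target, the cost of displacement $z^2$ should balance the gain from trading $\kappa|s|^p$, so $|s|$ should grow like $|z|^{2/p}$. On a large multiple of this curve, and on its negative, the term $-\kappa|s|^p$ dominates all others, and solutions can only cross downward. A solution that starts below the upper curve and ends above the lower one is therefore trapped between them. Being trapped, it cannot fall steeply throughout $[-1,1]$, and so $c$ cannot be large.

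The simplest way to start and end between the curves is to require $s=0$ at both ends of a compact interval. Financially, this amounts to reflecting the portfolio there at no cost. The effect of this subsidy should disappear as the interval grows.

## Appendix A

### A.1. Proof of Proposition 4

Lemma 6 solves (13) on compact intervals, and Lemma 7 passes to the limit. Lemma 8 recovers the boundary conditions, and Lemma 9 proves uniqueness. We drop the subscript from $a_\varepsilon$ and $F_\varepsilon$ when $\varepsilon$ is fixed, and begin with three observations.

**The barrier.** Let $\bar a:=(4g(\bar Y))^{-2}$, so that $0<a_\varepsilon\le\bar a$ on $I_\varepsilon$. Choose $K>0$ with $\kappa K^p\ge3+\bar aK$, and set

$$b(z):=K(1+z^2)^{1/p},\qquad \bar c:=3+2\bar aK.$$

Since $p\ge2$, we have $b\le K\sqrt{1+z^2}$ and $|b'|\le K$.

Let $\varepsilon\le1$, $z\in I_\varepsilon$ and $|s|\le b(z)$. Then $\varepsilon|z|\le1$, so $k\varepsilon^3|s|\le2kK\varepsilon^2$. Also, $|zs|$, $s^2$ and $|s|^p$ are at most a constant times $1+z^2$. By (14), $|F_\varepsilon-F_0|\le C\varepsilon^2(1+z^2)$ for small $\varepsilon$, with $C$ independent of $\varepsilon,z,s$. We may therefore fix $\varepsilon_0\in(0,1]$ such that, for $\varepsilon\in[0,\varepsilon_0]$, $z\in I_\varepsilon$ and $|s|\le b(z)$,

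$$z_\pm^2>\bar c,\qquad k\varepsilon^3|s|\le\tfrac12,\qquad \big|F_\varepsilon(z,s)-z^2+\kappa|s|^p\big|\le1+z^2.\tag{16}$$

From now on $\varepsilon\in[0,\varepsilon_0]$. By (16) and the choice of $K$,

$$F(z,\pm b(z))\le(2-\kappa K^p)(1+z^2)\le-1-\bar aK<-a(z)|b'(z)|.\tag{17}$$

**The endpoints.** If $\varepsilon>0$, then $g(y)$ and $a$ vanish at $z_\pm$. Thus $F(z_-,s)=z_-^2-\kappa s^p$ for $s>0$, and $F(z_+,s)=z_+^2-\kappa|s|\big(|s|/(1+k\varepsilon^3|s|)\big)^{1/\alpha}$ for $s<0$. Consequently

$$\partial_sF(z_-,s)<0\ \text{ for }s>0,\qquad \partial_sF(z_+,s)>0\ \text{ for }s<0.\tag{18}$$

**The integrating factor.** If $aw'=\theta w+f$, with $\theta$ measurable and locally bounded, then almost everywhere

$$(\psi w)'=\frac{\psi f}{a},\qquad\text{where }\psi(z):=\exp\Big(-\int_0^z\frac{\theta}{a}\Big)>0.\tag{19}$$

Since $F(z,0)=z^2$ and $F$ is locally Lipschitz in $s$, each solution of (13) satisfies $as'=\theta s+z^2-c$ for such a $\theta$. Hence, for some $\psi>0$,

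$$(\psi s)'=\frac{\psi}{a}\,(z^2-c).\tag{20}$$

**Definition 5.** Let $J$ be an interval with $[-1,1]\subset J\subset I_\varepsilon$. A pair $(c,s)$ that solves (13) on $J$ is *confined* if

$$c\ge0,\qquad |s|\le b,\qquad zs(z)\le0\ \text{ whenever } z^2>c.$$

**Lemma 6.** *Every compact interval $J=[z_1,z_2]$ with $[-1,1]\subset J\subset I_\varepsilon$ carries a confined pair.*

*Proof.* Let $\tilde F(z,s):=F\big(z,\max(-b(z),\min(s,b(z)))\big)$. On $J\times\mathbb R$ this function is continuous, bounded and Lipschitz in $s$. So the solution of

$$as'=\tilde F(z,s)-c,\qquad s(z_1)=0,$$

exists on $J$ and depends continuously on $c$. It satisfies (20), because $\tilde F(z,0)=z^2$. If $c=0$, then (20) gives $s(z_2)>0$. If $c>\sup\tilde F$, then $s(z_2)<0$. Choose $c>0$ with $s(z_2)=0$.

By (17), the functions $s-b$ and $s+b$ have negative derivative at each of their zeros. The first is negative at $z_1$, hence on all of $J$. The second is positive at $z_2$, hence on all of $J$. Thus $|s|<b$, and $s$ solves (13).

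Finally, $\psi s$ vanishes at $z_1$ and $z_2$, and by (20) it increases where $z^2>c$. So $s(z)\ge0$ for $z<-\sqrt c$, and $s(z)\le0$ for $z>\sqrt c$. ∎

**Lemma 7.** *Every confined pair has $c\le\bar c$. Let $\varepsilon_n\to\varepsilon$, and let $(c_n,s_n)$ be confined for $\varepsilon_n$ on intervals $J_n$ that eventually contain each compact subset of $I_\varepsilon$. Then a subsequence converges, locally uniformly, to a pair that is confined for $\varepsilon$ on $I_\varepsilon$.*

*Proof.* By the mean value theorem, $|s'(z)|\le b(1)\le2K$ at some $z\in(-1,1)$. At that point (16) gives $F\le3$, so $c=F-as'\le\bar c$.

Thus the $c_n$ are bounded, and $|s_n|\le b$. On compact subsets of $I_\varepsilon$, the coefficients $1/a_{\varepsilon_n}$ and $F_{\varepsilon_n}$ converge uniformly for $|s|\le b(z)$, so the $s_n'$ are bounded there as well. The Arzelà–Ascoli theorem gives a convergent subsequence. The integral form of (13) and the three conditions of Definition 5 pass to the limit. ∎

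**Lemma 8.** *A pair that is confined on $I_\varepsilon$ satisfies the boundary conditions.*

*Proof.* Since $z_+^2>\bar c\ge c$, the ratio $\rho:=s/b$ lies in $[-1,0]$ near $z_+$. It solves

$$\rho'=\frac{1+z^2}{ab}\,G(z,\rho),\qquad G(z,r):=\frac{F(z,b(z)r)-c-a(z)b'(z)r}{1+z^2}.$$

The positive factor $(1+z^2)/(ab)$ is not integrable at $z_+$: it is at least $1/K$ if $\varepsilon=0$, and $a$ has a double zero at $z_+$ if $\varepsilon>0$. As $z\uparrow z_+$, $G(z,r)$ converges uniformly in $r\in[-1,0]$ to

$$G_+(r):=\begin{cases}1-\kappa K^p|r|^p,&\varepsilon=0,\\[3pt] \big(F(z_+,b(z_+)r)-c\big)/(1+z_+^2),&\varepsilon>0.\end{cases}$$

In both cases $G_+(0)>0$, and $G_+$ is continuous and strictly increasing on $[-1,0]$, by (18) when $\varepsilon>0$.

Suppose that $\rho$ has no limit at $z_+$. Pick $r$ strictly between its lower and upper limits, with $G_+(r)\ne0$. Then $\rho$ crosses $r$ in both directions arbitrarily close to $z_+$. This is impossible, because near $z_+$ the derivative $\rho'$ has the sign of $G_+(r)$ whenever $\rho=r$.

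So $\rho$ has a limit $r\le0$. If $G_+(r)\ne0$, nonintegrability would make $\rho$ unbounded. Hence $G_+(r)=0$, and therefore $r<0$. This is the boundary condition at $z_+$. The argument at $z_-$ is the same, with $[0,1]$ in place of $[-1,0]$ and a strictly decreasing limit function. ∎

**Lemma 9.** *At most one pair solves (13) with its boundary conditions.*

*Proof.* Given two solutions $(c_1,s_1)$ and $(c_2,s_2)$, the difference $w:=s_1-s_2$ satisfies

$$aw'=\theta w+c_2-c_1,\qquad \theta(z):=\int_0^1\partial_sF\big(z,s_2(z)+tw(z)\big)\,dt.$$

Let $\psi$ be as in (19). If $\varepsilon>0$, then (15) and (18) show that $\theta$ has a positive limit at $z_+$ and a negative limit at $z_-$. As $1/a$ is not integrable at either end, $\psi$ tends to zero at both, while $w$ is bounded. If $\varepsilon=0$, then (10) gives $\theta(z)\to\pm\infty$ as $z\to\pm\infty$. So $\psi$ decays at least exponentially, while $w$ grows at most linearly.

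In both cases $\psi w\to0$ at $z_\pm$. By (19), $\psi w$ is monotone, so it vanishes identically. Thus $s_1=s_2$, and then $c_1=c_2$. ∎

*Proof of Proposition 4.* Fix $\varepsilon$ and exhaust $I_\varepsilon$ by compact intervals. Lemmas 6 and 7 give a confined pair $(c^\varepsilon,s^\varepsilon)$ on $I_\varepsilon$. By Lemmas 8 and 9, it is the only solution of the boundary value problem, and also the only confined pair on $I_\varepsilon$.

The bounds $c^\varepsilon\le\bar c<z_-^2$ and $k\varepsilon^3|s^\varepsilon|\le1/2$ follow from Lemma 7 and (16). If $c^\varepsilon$ were zero, $\psi s^\varepsilon$ would be increasing by (20). But it is positive near $z_-$ and negative near $z_+$, so $c^\varepsilon>0$.

Now let $\varepsilon_n\downarrow0$. By Lemma 7, every subsequence of $(c^{\varepsilon_n},s^{\varepsilon_n})$ has a further subsequence that converges to a confined pair for $\varepsilon=0$ on $\mathbb R$. That pair must be $(c^0,s^0)$, which proves convergence.

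Finally, $-s^0(-z)$ also solves (1) and (10), so $s^0(0)=0$ by uniqueness. By (20), $\psi s^0$ decreases on $\{z^2\le c^0\}$, so $zs^0(z)\le0$ there. Elsewhere this inequality is part of Definition 5. ∎

### A.2. Proof of Theorem 2

Lemma 10 keeps every competitor in $[0,1]$, and Lemma 11 shows that the candidate is admissible. The theorem then follows from Itô's formula.

Define $\lambda^*$ by $A_\alpha(\lambda^*)^{1/(\alpha+3)}=\varepsilon_0$, and let $\lambda<\lambda^*$. Through (12), Proposition 4 gives the unique solution $(\hat\beta,q)$ of (6)–(7). It also gives $|q|\le1/2$ and $0<\hat\beta<\mu^2/(2\gamma\sigma^2)$.

**Lemma 10.** *Under any admissible strategy, a.s. $Y_t\in[0,1]$ for all $t$.*

*Proof.* For $y\notin[0,1]$, let $L(y):=\big|\log\frac{y}{y-1}\big|>0$ and $\eta:=\operatorname{sgn}y$. Then $L'=\eta/g$, and $L(y)\to\infty$ as $y$ approaches $[0,1]$. While $Y\notin[0,1]$,

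$$dL(Y_t)=\left(\eta\Big(\mu-\frac{\sigma^2}{2}\Big)+\frac{-\eta u_t-\lambda|Y_t||u_t|^{1+\alpha}}{|g(Y_t)|}\right)dt+\eta\sigma\,dW_t.$$

By (5), the numerator is at most $\kappa(\lambda|Y_t|)^{-1/\alpha}$. On $\{L\le n+1\}$, both $|y|$ and $|g(y)|$ are bounded away from zero. So the drift there is at most a constant $D_n$, whatever $u$ is.

Suppose that $P(Y_t\notin[0,1])>0$ for some $t$. Then, for some $n\in\mathbb N$ and some sign $\eta$, the event $\{Y_t\notin[0,1],\ \operatorname{sgn}Y_t=\eta,\ L(Y_t)<n\}$ has positive probability. Independently of it, the process

$$N_r:=D_nr+\eta\sigma(W_{t+r}-W_t)$$

reaches $-n$ before $1$ with positive probability. On both events, $L(Y_{t+r})<n+N_r$ up to the first time that $L(Y)$ reaches $n+1$. Hence $L(Y)$ stays below $n+1$ until $N$ reaches $-n$, and at that time it is negative. This is absurd. The claim follows by continuity of paths. ∎

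**Lemma 11.** *For $Y_0\in(0,1)$, the policy (8) is admissible and keeps $Y$ in $(0,1)$.*

*Proof.* Write $\hat u=\hat u_\lambda$. Under this policy the drift of $Y$ is

$$m(y):=g(y)(\mu-\sigma^2y)+\hat u(y)+\lambda y|\hat u(y)|^{1+\alpha}.$$

It is continuous on $[0,1]$, and locally Lipschitz on $(0,1)$ because $1/\alpha\ge1$. So a unique strong solution exists until it leaves $(0,1)$. By (7) and (8), $\hat u(0)>0>\hat u(1)$ and $\lambda|\hat u(1)|^\alpha<1$. Hence $m(0)>0>m(1)$.

The process $-\log g(Y)$ has bounded volatility $\sigma(2Y-1)$, and its drift

$$\frac{(2Y-1)\,m(Y)}{g(Y)}+\frac{\sigma^2}{2}\big(Y^2+(1-Y)^2\big)$$

is bounded above. It therefore cannot reach $+\infty$ in finite time, and $Y$ stays in $(0,1)$. Since $\hat u$ is bounded, the policy is admissible. ∎

*Proof of Theorem 2.* Take any admissible strategy, so that $Y\in[0,1]$. For $\delta\in(0,1/2)$, freeze $q$ near the endpoints by setting

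$$\phi(y):=q\big(\max(\delta,\min(y,1-\delta))\big),\qquad \Phi(y):=\int_0^y\phi,\qquad \Sigma_t:=\sigma\big(Y_t+g(Y_t)\phi(Y_t)\big).$$

The function $\Phi$ is $C^1$, with a bounded second derivative that is continuous except at two points. Itô's formula holds for such functions, with any values of $\phi'$ at those points (Revuz and Yor, 1999, Section VI.1). Combining it with (2), (3), and (5) for $\Lambda=\lambda(1-y\phi(y))$, we obtain

$$d\big(\log X_t+\Phi(Y_t)\big)\le\Big(H\big(Y_t,\phi(Y_t)\big)+\frac{\sigma^2}{2}g(Y_t)^2\phi'(Y_t)\Big)dt+\Sigma_t\,dW_t-\frac{1-\gamma}{2}\Sigma_t^2\,dt.\tag{21}$$

On $(\delta,1-\delta)$, the expression in large parentheses equals $\hat\beta$ by (6). Elsewhere we may take $\phi'=0$, and (7) and the continuity of $H$ and $q$ bound the expression by a constant $\beta_\delta\ge\hat\beta$, with $\beta_\delta\to\hat\beta$ as $\delta\downarrow0$.

Let $M$ be the stochastic exponential of $(1-\gamma)\int\Sigma\,dW$. As $\Sigma$ is bounded, $E[M_T]=1$. Since $|\phi|\le1/2$, integrating (21) gives

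$$X_T\le X_0\,e^{1/2+\beta_\delta T}\,M_T^{\frac1{1-\gamma}}.$$

The map $\xi\mapsto E[\xi^{1-\gamma}]^{1/(1-\gamma)}$ is increasing and positively homogeneous, for $\gamma<1$ and for $\gamma>1$. Thus $\mathrm{ESR}_\gamma(u)\le\beta_\delta$, and letting $\delta\downarrow0$ gives $\mathrm{ESR}_\gamma(u)\le\hat\beta$.

Under $\hat u_\lambda$, the weight stays in $(0,1)$, so we may take $\phi=q$. Then (21) is an equality by (5), and

$$X_T=X_0\,e^{\hat\beta T+\Phi(Y_0)-\Phi(Y_T)}\,M_T^{\frac1{1-\gamma}}.$$

As $\Phi$ is bounded, $\mathrm{ESR}_\gamma(\hat u_\lambda)=\hat\beta$. ∎

### A.3. Proof of Theorem 3

The first claim is the case $\varepsilon=0$ of Proposition 4, with $(c_\alpha,s_\alpha)=(c^0,s^0)$. Put $h:=\lambda^{1/(\alpha+3)}$, so that $\varepsilon=A_\alpha h$, and now write $y=\bar Y+hz$. By (12), (8) and Theorem 2,

$$h^{-3}q_\lambda(y)=B_\alpha s^\varepsilon(z/A_\alpha),\qquad \mathrm{ESR}_\gamma(\hat u_\lambda)=\frac{\mu^2}{2\gamma\sigma^2}-c^\varepsilon l_\alpha h^2,$$

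$$h\,\hat u_\lambda(y)=\left|\frac{B_\alpha s^\varepsilon(z/A_\alpha)}{(\alpha+1)(1-yq_\lambda(y))}\right|^{1/\alpha}\operatorname{sgn}s^\varepsilon(z/A_\alpha).$$

Parts (i)–(iii) follow from the convergence in Proposition 4. In (ii) we also use that $q_\lambda(y)\to0$ locally uniformly in $z$, by (i), and that $zs_\alpha(z)\le0$.

For (iv), Brownian scaling shows that $Z^\lambda$ is a diffusion started at zero, with volatility $\sigma g(y)$ and drift

$$h\,m(y)=h\,g(y)(\mu-\sigma^2y)+h\hat u_\lambda(y)+h^3y\,|h\hat u_\lambda(y)|^{1+\alpha}.$$

By (ii), these coefficients converge locally uniformly in $z$ to $\sigma g(\bar Y)$ and $v_\alpha(z)$. The function $v_\alpha$ is locally Lipschitz and $zv_\alpha(z)\le0$, so (11) has a unique strong solution for all times. By uniqueness in law, we may drive $Z^\lambda$ and $Z^0$ with the same Brownian motion.

Fix $T>0$ and $R>1$, and let $\tau$ be the first time that $|Z^\lambda|$ or $|Z^0|$ reaches $R$. On $[-R,R]$ the coefficients converge uniformly and their limits are Lipschitz. Doob's and Gronwall's inequalities therefore give

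$$E\Big[\sup_{t\le T\wedge\tau}|Z^\lambda_t-Z^0_t|^2\Big]\to0.$$

If $\sup_{t\le T}|Z^0_t|<R-1$ and $\tau\le T$, then $|Z^\lambda_\tau-Z^0_\tau|\ge1$. Hence, for each $\delta\in(0,1)$,

$$\limsup_{\lambda\downarrow0}P\Big(\sup_{t\le T}|Z^\lambda_t-Z^0_t|>\delta\Big)\le P\Big(\sup_{t\le T}|Z^0_t|\ge R-1\Big).$$

Letting $R\to\infty$ proves (iv). ∎
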